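# Feasible Prediction under Concept Drift Is Equivalent to Natural Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drifting concept may be replaced again and again, provided that each concept stays for some minimum permanence. Counting determines how much permanence a learner needs if its resources are unlimited. We determine when a *feasible* learner exists.

For classes closed under sums and simple changes of the argument, learners of polynomial size succeed at polynomial permanence if and only if there is a natural proof against the class. Any inverse polynomial edge, in the sense of either martingales or density, can then be raised to frequency 1 − ε. For general circuits, the best exponent of the permanence is exactly the reciprocal of the best exponent of a natural lower bound.

For learners without advice, every constant edge can still be raised to frequency 1 − ε. Consequently, the best frequency attainable on circuits is 0, 1/2 or 1. Relative to an oracle, natural proofs alone give such learners no constant edge.

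## 1 Introduction

Case, Jain, Kaufmann, Sharma and Stephan [4] asked which drifting concepts can be predicted, and how long each concept must last. They compared martingale, density and frequency criteria, and obtained nearly optimal permanences for several classes. Their general upper bound uses a majority vote over all concepts. For circuits of size s it gives permanence O(s log s), but takes exponential time. The present paper answers their question for learners with polynomial resources.

The answer is in terms of the natural proofs of Razborov and Rudich [19], which are efficient tests that tell simple truth tables from random ones. Regan, Sivakumar and Cai [20] obtained such tests from martingales and gave a partial converse. Yao's argument [21] turns a test into a predictor, but with only a slight edge at one position. Carmosino, Impagliazzo, Kabanets and Kolokolova [2,3] turned tests into accurate learners. These use membership queries, whereas a next-value learner cannot query the future.

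Hirahara and Nanashima [11] extrapolate all efficiently generated sequences, including randomized ones, provided that time-bounded Kolmogorov complexity is easy on average. That hypothesis concerns all programs. Ours concerns only the class being learned, and is also necessary. Kosoy [15] gives efficient predictors for particular classes, such as automatic sequences. See [8] for a survey.

All functions to be learned map the natural numbers to {0,1}. Words are added positionwise modulo 2. Intervals consist of integers, log has base 2, and 1/ε is an integer greater than 1. A *window* of a class S is a word g(a)g(a+1)…g(a+M−1) with g ∈ S.

**Definition 1** ([4]). *S[p] consists of all f such that every argument lies in an interval of length at least p on which f agrees with a member of S. A learner guesses each f(x) after seeing f(0), …, f(x−1). On f, it has*

- frequency a out of b *if at least a of any b consecutive guesses are right;*
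- density q *if the fraction of right guesses among the first n has limit inferior at least q;*
- uniform density q *if the same holds for the least such fraction over all intervals of length n.*

*It learns a class if it meets the criterion on every member.*

**Definition 2.** *A* learner of size T *has T bits of memory. At time x, a circuit of size at most T, which may depend on x, maps the memory and the latest datum to the new memory and a guess. A* window learner *applies one fixed circuit to the most recent data, padded with zeros at the start. A* uniform learner *is a single Turing machine, deterministic unless stated otherwise. Its memory and its time per datum are polynomial in the parameters it is given.*

*A* gambler *also outputs a stake β ∈ [0,1) in binary. Its capital, initially 1, is multiplied by 1+β after a right guess and by 1−β after a wrong one. It has* doubling time τ *on f if its capital after n steps is at least 2^{n/τ} for infinitely many n.*

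The capital is a martingale in the sense of [4]. We bound the doubling time because a gambler can profit, at an exponentially small rate, just from knowing one word that never occurs.

**Definition 3.** *A family S₁ ⊆ S₂ ⊆ … of nonempty classes is* additive *if there is an increasing polynomial r with the following property. For all g₁, …, g_k ∈ S_s, all natural numbers a₁, …, a_k, all M ≥ 1 and all c ∈ {1,2,4,…}, the word*

$$\big(g_1(a_1+cj)+\dots+g_k(a_k+cj)\big)_{0\le j<M}$$

*occurs, at any prescribed position, in some member of* $S_{r(s+k+\lceil\log M\rceil)}$.

Let C_s consist of the functions computed from the s lowest binary digits of the argument by circuits of size at most s. This family is additive. Indeed, O(log M) digits of a_i + cj result from an addition, and the others are constant or depend only on its carry. So the displayed word needs size O(k(s + log M)). Formulas and branching programs also give additive families.

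**Definition 4.** *A* δ-test *for W ⊆ {0,1}^M is a circuit which outputs 1 on all of W and outputs 0 on at least δ2^M words. A family* has natural tests *if, for some polynomial t and all s, there are an M ≤ t(s) and a 1/t(s)-test of size at most t(s) for the length M prefixes of the members of S_s.*

For (C_s), this says that there is a P/poly-natural proof against circuits of size 2^{Ω(n)} with n inputs.

Section 2 proves that natural tests characterize feasible learning under all three criteria. Section 3 treats uniform learners. Section 4 draws the consequences for general circuits and gives an unconditional learner for constant depth circuits with parity gates. Section 5 shows that no relativizing argument removes the advice used in Section 2.

## 2 Natural Proofs, Martingales, Density and Frequency

The first result carries the main implication and assumes nothing about the class. Its proof combines independently shifted sequences, as Haitner, Reingold and Vadhan [10] do to construct pseudorandom generators. It also uses Yao's hybrids [21] and the minimax theorem, the latter in the manner of [12,17].

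**Theorem 5.** *Let S be a nonempty class and let k = ⌈(2/ε) ln(2M/δ)⌉. Suppose D is a δ-test for the sums of k windows of S of length M. Then there is a window learner P, of size polynomial in M, 1/ε, 1/δ and the size of D, which reads the last M data and satisfies the following.*

*(a) On each g ∈ S, it makes fewer than εM errors in every interval [x, x+M) with x ≥ M.*

*(b) For every p, it learns S[p] with frequency (1−ε)p − 2M out of p.*

**Proof.** (a): Put m = ⌈εM⌉ and η = δ/(kM). A *challenge* is a pair (w,E), where w = w(0)…w(3M−1) is a window of S and E ⊆ [M,2M) has m elements.

For 0 ≤ j < M and u ∈ {0,1}^M, define the *rule*

$$h_{j,u}(z)=D\big(u+z'\,0\,0^{M-j-1}\big)-D\big(u+z'\,1\,0^{M-j-1}\big),$$

where z′ consists of the last j bits of z ∈ {0,1}^M. The *payoff* of a real-valued function h against (w,E) is

$$\frac1m\sum_{y\in E}(-1)^{w(y)}\,h\big(w(y-M)\dots w(y-1)\big).$$

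We claim that against every distribution π on challenges, some rule has expected payoff at least 2η.

For i = 1, …, k, independently draw (w_i,E_i) from π and a_i uniformly from [0,2M). Let v_i(j) = w_i(a_i+j) for j < M. Call (i,j) *exposed* if a_i+j ∈ E_i.

For fixed j, each element of E_i equals a_i+j for exactly one admissible a_i. Hence (i,j) is exposed with probability m/(2M) ≥ ε/2. Conditioned on this event, (w_i,E_i) still has distribution π, and a_i+j is uniform in E_i. Let v′_i(j) be a fresh fair bit if (i,j) is exposed, and let it be v_i(j) otherwise.

For 0 ≤ j < M and 0 ≤ i ≤ k, define a random word H_{j,i} of length M as follows.

- Before position j, it agrees with v₁ + … + v_k.
- At position j, it has the bit $\sum_{l\le i}v_l(j)+\sum_{l>i}v'_l(j)$.
- After position j, it has fresh fair bits.

Let H_{−1,k} be uniform. Then E D(H_{−1,k}) ≤ 1−δ, while D(H_{M−1,k}) = 1 always.

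If some (i,j) is exposed, position j of H_{j,0} is a fresh fair bit. So the statistical distance between H_{j−1,k} and H_{j,0} is at most (1−ε/2)^k ≤ δ/(2M). These M transitions account for at most δ/2 of the total increase. Therefore some j and some i ≥ 1 satisfy

$$\mathbb E\,D(H_{j,i})-\mathbb E\,D(H_{j,i-1})\ \ge\ \frac{\delta}{2kM}.\tag{1}$$

The two words in (1) can be written as u + v_i(0)…v_i(j−1) b 0…0, with b = v_i(j) and b = v′_i(j), respectively. Here u is independent of the i-th draw and its fresh bits. The words coincide unless (i,j) is exposed.

Suppose it is exposed, and put y = a_i+j. Averaged over the fresh bit, the difference between the two values of D is

$$\tfrac12(-1)^{w_i(y)}\,h_{j,u}\big(w_i(y-M)\dots w_i(y-1)\big).$$

Thus the left side of (1) is m/(4M) times the expected payoff of h_{j,u} against π, averaged over u. Some u gives payoff at least 2δ/(km) ≥ 2η. This proves the claim.

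There are finitely many rules and challenges. By the minimax theorem, a convex combination h of rules has payoff at least 2η against every challenge. By Hoeffding's inequality and a union bound, some average h* of O(M/η²) rules is within η of h on all 2^M inputs. So h* has positive payoff against every challenge.

Let P guess 0 if h* ≥ 0, and 1 otherwise. Suppose P made m errors on g in [x,x+M). Together with the window g(x−M)…g(x+2M−1), their positions would form a challenge in which no term of the payoff of h* is positive. Hence P makes at most m−1 < εM errors.

(b): Let f ∈ S[p] and let J be an interval of length p. An interval of length at least p that meets J contains an endpoint of J. So J splits into at most two pieces, on each of which f follows one member of S.

In a piece of length ℓ, the positions after the first M are covered by at most ℓ/M intervals as in (a). The piece therefore contributes at most M + εℓ errors. ∎

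For the reverse direction we adapt the idea of [20] to drift.

**Proposition 6.** *Let W ⊆ {0,1}^M be nonempty and let τ be a positive integer. Suppose a gambler of size T has doubling time τ on every infinite concatenation of words from W. Then W has a 1/(2τ+1)-test of size polynomial in M, T and log τ.*

**Proof.** Fix a time divisible by M and a configuration of the gambler at that time. Let G(w) be the factor by which the capital changes if the next M data form w. The mean of G over {0,1}^M is 1.

Suppose that, for every such time and configuration, some w ∈ W has G(w) < 1 + 1/(2τ). Concatenating such words keeps the capital after n steps at most 2^M e^{n/(2τ)}. This is below 2^{n/τ} for all large n, a contradiction.

So for some time and configuration, G(w) ≥ 1 + 1/(2τ) for all w ∈ W. The test checks this inequality. By Markov's inequality, it fails for at least a fraction 1/(2τ+1) of all words. ∎

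We shall repeatedly use the following consequence of the slow growth of the logarithm.

(∗) For each polynomial r and constant K, some s′ polynomial in s/ε satisfies r(K(s/ε) log s′) ≤ s′.

**Theorem 7.** *For an additive family, the following are equivalent.*

*(a) The family has natural tests.*

*(b) S_s[p] is learned by a gambler, with p, the size and the doubling time all polynomial in s.*

*(c) S_s[p] is learned with density 1/2 + γ, with p, the size of the learner and 1/γ all polynomial in s.*

*(d) There is a polynomial q such that, for all s and ε and for p = q(s/ε), a window learner of size p learns S_s[p] with frequency (1−ε)p out of p.*

*(e) For some polynomial q, a uniform learner given s and 1/ε learns S_s[q(s/ε)] with uniform density 1−ε.*

**Proof.** (a) ⇒ (d): Consider the test for S_{s′}, with parameters M and δ. Let k be as in Theorem 5, with ε/2 in place of ε. Then log M = O(log s′) and k = O(ε⁻¹ log s′).

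By (∗) and additivity, for some s′ polynomial in s/ε, every sum of k windows of S_s of length M is a prefix of a member of S_{s′}. Apply Theorem 5(b), taking for q(s/ε) a bound on both 4M/ε and the size of the learner.

(d) ⇒ (e): Use identification by enumeration [7]. The learner goes through the window circuits of size at most p in a fixed order, keeping one at a time. It divides time into blocks of length p, and moves to the next circuit after each block with more than εp errors. It never moves past the circuit from (d). So only finitely many blocks contain more than εp errors.

(e) ⇒ (c): Take ε = 1/4.

(c) ⇒ (b): We may assume that γ is a power of 1/2. Always stake γ on the learner's guess. Since ln(1+x) ≥ x − x² for |x| ≤ 1/2, the natural logarithm of the capital after n steps is at least (γ² − o(1))n. So the gambler has doubling time γ⁻².

(b) ⇒ (a): Let M be the permanence that (b) gives for S_{s′}, and let W be the set of length M prefixes of members of S_s. By (∗) and additivity, for some s′ polynomial in s, every concatenation of words from W lies in S_{s′}[M]. Apply Proposition 6. ∎

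## 3 Uniform Frequency Learners

The learner in Theorem 7(e) may need exponentially long to settle, which the frequency criterion does not allow. The next result gives two conditions under which neither advice nor a long start is needed.

Its proof uses inner products as in Goldreich and Levin [9], and random completions in the spirit of Cover [5]. Tolerant tests, as in part (b), were introduced in [3]. A hierarchy of time scales was used for a different prediction problem by Drucker [6].

**Theorem 8.** *Let (S_s) be additive and let ε be fixed.*

*(a) Suppose a uniform learner learns S_s[p] with frequency (1/2+γ)b out of b, where γ > 0 is constant and p, b are polynomially bounded in s. Then, for some p′ polynomial in s, a uniform learner learns S_s[p′] with frequency (1−ε)p′ out of p′.*

*(b) Let α > 0 be constant, and let M(s) be a polynomially bounded power of two, computable in time polynomial in s. Suppose a polynomial time algorithm, given s in unary, rejects at least half of the words of length M(s), but accepts all those within Hamming distance αM(s) of a prefix of a member of S_s. Then the conclusion of (a) holds, in expectation, for a randomized uniform learner.*

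**Proof.** It suffices to reach error rate 5ε.

*Parameters.* In case (a), let M(s) be the least power of two above a polynomial bound for 2b/γ. On each length M = M(s) prefix of a member of S_s, the given learner is right at least (1/2+γ)(M−b) ≥ (1/2+γ/2)M times. Put α = θ = γ/2. In case (b), put θ = 1/(4M).

Choose constants k, d ≥ 2 with (1−ε)^k ≤ α/4 and (1−α/2)^d ≤ ε. Put β = αθ²/(4kd). Let L be the least power of two with εL ≥ log(1/β), so that L = O(log M). We use M = M(s′), where s′ is polynomial in s and satisfies r(s + kL + log M) ≤ s′. Such an s′ exists by (∗).

Cut time into *cells* of length L. For 0 ≤ i ≤ d, a *block of level i* is an aligned run of M^i cells. Thus a block of positive level has M children. The learner starts afresh in each block of level d. Fix such a block on which the data follow a single member of S_s.

For a block J of level i < d and y ∈ [0,M^i)^k, let v(J,y) ∈ {0,1}^{kL} list the contents of the cells numbered y₁, …, y_k in J. For φ: {0,1}^{kL} → [−1,1], write

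$$\hat\varphi(v)=\mathbb E_z\,\varphi(z)(-1)^{\langle z,v\rangle}.$$

Parseval's identity gives $\sum_v\hat\varphi(v)^2\le1$.

*First step.* Before J begins, the learner computes a function φ_{J,y} for each y. Put $\rho(J,y)=\hat\varphi_{J,y}(v(J,y))$. We arrange the following.

(2) For every y, and every block with children J₀, …, J_{M−1}, at least αM children satisfy ρ(J_j,y) ≥ θ.

Fix y and the parent block, and let w_z(j) = ⟨z, v(J_j,y)⟩. By additivity with c = LM^i, each word w_z is a prefix of a member of S_{s′}. (The zero word is a sum of two equal words.) The first j bits of w_z are known before J_j begins.

In case (a), let φ_{J_j,y}(z) be 1 or −1 according as the given learner for S_{s′}, run on w_z, guesses 0 or 1 for position j. The mean of ρ(J_j,y) over j is at least γ. Since ρ ≤ 1, this gives (2).

In case (b), let V(u) be the probability that the algorithm for s′ accepts u followed by random bits. Maintain words u_z, initially empty. Before J_j, let φ_{J_j,y}(z) ∈ [−1,1] estimate V(u_z0) − V(u_z1) to within θ. There are polynomially many estimates in the block of level d. So sampling makes all of them accurate with probability at least 1−ε, and we assume this happens. After J_j, compute ρ = ρ(J_j,y) and proceed as follows.

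- If ρ < θ, append w_z(j) to each u_z. The mean of V(u_z) over z rises by at most (ρ+θ)/2 ≤ θ.
- If ρ ≥ θ, append 1 to u_z when its estimate is nonnegative, and 0 otherwise. Each V(u_z) rises by at most θ/2.

At the end, the mean is at most 1/2 + Mθ < 1, so some u_z is rejected. This word differs from w_z in more than αM positions, each of which has ρ ≥ θ. Again (2) follows.

*Second step.* Let C be a cell, and let J^i be the block of level i containing it. Before C begins, give each word x ∈ {0,1}^L the weight

$$\mu_C(x)=\frac1{kd}\sum_{i<d}\ \sum_{t=1}^k\ \mathbb E_{y\,:\,y_t=C}\ \sum_{v\,:\,v_t=x}\hat\varphi_{J^i,y}(v)^2 .$$

Here y is uniform subject to its t-th entry naming C, and v_t is the t-th part of v. The weights sum to at most 1. They are computable in polynomial time, because M^{kd} and 2^{kL} are polynomial in s.

Within C, the learner follows the weighted majority of the words consistent with the data seen so far in C. Each error at least halves their total weight. Call C *light* if its true content has weight below β. In any other cell there are at most log(1/β) ≤ εL errors.

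*Third step.* Call a block of level below d *settled* if at most a fraction ε of its cells are light. For a light cell C in such a block J, settled or not, the definition of μ_C gives

$$\sum_t\mathbb E\big[\rho(J,y)^2\mid y_t=C\big]\le kd\beta .$$

Hence, if J is not settled,

$$\Pr_y[\rho(J,y)\ge\theta]\ \le\ (1-\varepsilon)^k+\theta^{-2}\sum_t\mathbb E_y\big[\rho(J,y)^2\,\mathbf 1_{y_t\text{ is light}}\big]\ \le\ \frac\alpha4+\frac{kd\beta}{\theta^2}=\frac\alpha2 .$$

Comparing this with (2), at least a fraction α/2 of the children of every block are settled. So at most a fraction (1−α/2)^d ≤ ε of the cells lie in no settled block. The maximal settled blocks are disjoint, and therefore at most a fraction 2ε of all cells are light.

The error rate on the block of level d is thus at most 3ε in case (a), and at most 4ε in expectation in case (b).

Finally, let p′ ≥ 4LM^d/ε. As in Theorem 5(b), an interval of length p′ consists of at most two pieces, each following one concept. All but 4LM^d of its positions lie in blocks of level d contained in a piece. The total error rate is at most 5ε. ∎

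## 4 Concrete Classes

For circuits, the results of Section 2 identify the exponent of the permanence. Say that *natural proofs reach η* if, for all large n, there is a 2^{−O(n)}-test of size 2^{O(n)} for the truth tables of the n-input circuits of size at most 2^{ηn}.

**Theorem 9.** *Let 0 < η < 1.*

*(a) If natural proofs reach η, then for each fixed ε a window learner of polynomial size learns C_s[p] with frequency (1−ε)p out of p, where p = O((s log s)^{1/η}).*

*(b) If gamblers of polynomial size and polynomial doubling time learn C_s[⌈s^{1/η}⌉], then natural proofs reach η.*

**Proof.** (a): In Theorem 5, take M = 2^n and error ε/2, so that k = O(n). A sum of k windows is the truth table of a circuit of size O(n(s+n)). This is at most 2^{ηn} for some n with 2^n = O((s log s)^{1/η}). Take p = 4M/ε.

(b): For large n, put s = ⌊2^{ηn}⌋ ≥ n. Every concatenation of the truth tables in question lies in C_s[2^n] ⊆ C_s[⌈s^{1/η}⌉]. Apply Proposition 6. ∎

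Let q* be the supremum of all q such that a uniform learner learns C_s[p] with frequency qb out of b, for some polynomially bounded p and b. The next result resembles Monin's theorem [16] that the Γ-value of a Turing degree is 0, 1/2 or 1.

**Theorem 10.** *The number q\* is 0, 1/2 or 1. It is positive if and only if some language in E = DTIME(2^{O(n)}) requires circuits of size 2^{Ω(n)} at all large lengths. If it is 1, then (C_s) has natural tests.*

**Proof.** By Theorem 8(a), q* > 1/2 implies q* = 1. By Theorem 7, it also implies that natural tests exist.

Suppose a uniform learner has positive frequency. We diagonalize, as in [14]. Choose η > 0 such that b(s) ≤ 2^n for s = ⌊2^{ηn}⌋ and large n. Run the learner for 2^n steps, always presenting the opposite of its guess. The resulting truth table is computable in time 2^{O(n)} and has no circuit of size s. This gives the required language.

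Conversely, suppose such a language exists. By Impagliazzo and Wigderson [13], there are h ∈ E and η > 0 such that, for large n, no circuit of size 2^{ηn} agrees with h on more than a fraction 1/2 + 2^{−ηn} of the n-bit inputs.

Choose n = O(log s) with 2^{ηn} > s+1, and guess the value of h on the n lowest digits of x. Apply the hardness of h to the complement of a concept. It shows that a fraction at least 1/2 − 2^{−ηn} of the guesses are right on every aligned block of length 2^n that follows one concept. Taking n large enough and permanence 4·2^n/ε gives q* ≥ 1/2 − 2ε for every ε. ∎

Sufficiently strong pseudorandom generators exclude natural tests for circuits [19]. So q* = 1/2 under the usual hardness assumptions.

On the other hand, suppose that minimum circuit size is computable from truth tables in polynomial time. For fixed α and large n, a table with at most α2^n ones has circuits of size O(α log(1/α))·2^n/n [18], while most tables need size Ω(2^n/n). A threshold on circuit size is then a test as in Theorem 8(b). So drifting circuits are predictable with any fixed accuracy by a randomized uniform learner.

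Where natural proofs are known, the conclusions are unconditional.

**Example 11.** *Fix d. Let S consist of the functions computed from the s lowest digits by circuits of depth d and size s, with negations and unbounded AND, OR and parity gates. For some* $p=2^{(\log(2s/\varepsilon))^{O(d)}}$*, a window learner of size p learns S[p] with frequency (1−ε)p out of p.*

**Proof.** For each constant d′ and large n, there is an Ω(1)-test of size 2^{O(n)} for the truth tables of such circuits with n inputs, depth d′ and size $2^{n^{\Omega(1/d')}}$ [19,2]. Addition has constant depth and polynomial size. So a sum of k = O(n/ε) windows of length 2^n has depth d + O(1) and size polynomial in s, n and 1/ε. Hence Theorem 5 applies with n = (log(2s/ε))^{O(d)}. ∎

## 5 Frequency Learning With Advice Versus Without

Theorems 7 and 8 hold relative to every oracle, when the inputs of oracle gates count towards circuit size. We now show that Theorem 7(d) has no uniform version with a relativizing proof. Likewise, tolerance cannot be dropped from Theorem 8(b). As in Blum's separation of PAC from mistake-bound learning [1], the idea is to make the past recognizable without revealing the future.

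**Theorem 12.** *Relative to some oracle, (C_s) has natural tests computable in polynomial time, but no uniform learner learns C_s with frequency (1/2+γ)b out of b, for constant γ > 0 and polynomially bounded b. This holds without drift, and also for the expected frequency of randomized learners.*

**Proof.** Let σ range over the powers of two above a large constant. Make the following independent random choices.

- Choose fair bits R(0), R(1), ….
- For each n, choose a uniform key κ_n ∈ {0,1}^n.
- For each σ, *σ-mark* each dyadic subinterval of [0,2^σ) with probability σ⁻².

The first part of the oracle is F. For κ, x ∈ {0,1}^n, let F(κ,x) be R(2^n+x) if κ = κ_n, and 0 otherwise.

The second part consists of tests D_σ on words of length M = σ⁸, defined by induction on σ. A *program* Q is an oracle circuit of size at most σ with log M inputs, together with proposed values for the keys of length at most σ/2. There are at most 2^{σ²} programs. Let T_Q be the truth table obtained when F is evaluated with the proposed keys.

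The circuit can query only earlier tests. So, inductively, T_Q depends only on the bits of R below 2^σ and on the marks for smaller σ. Put

$$\pi_t^Q(w)=\Pr\big[T_Q=w\ \big|\ \text{the marks},\ R(0),\dots,R(t-1)\big].$$

Let D_σ(w) = 1 if and only if some program Q satisfies one of the following conditions.

(I) $\pi_0^Q(w)\ge2^{-M/2}$.

(II) Some σ-marked interval [a,a′) has $\pi_{a'}^Q(w)\ge2^{-M/2}$ and $\pi_{a'}^Q(w)\ge2^{3\sigma^2}\pi_a^Q(w)$.

These tests do not depend on the true keys.

*The tests reject most words.* For each Q and t ≤ 2^σ, at most 2^{M/2} words have $\pi_t^Q(w)\ge2^{-M/2}$. So D_σ accepts at most 2^{σ²}(2^σ+1)2^{M/2} < 2^{M−1} words.

*The tests accept all simple tables.* Fix R, the marks for smaller σ, and a program Q for which w = T_Q fails (I). Let

$$\lambda_t=\max\{-M/2,\ \log\pi_t^Q(w)\}.$$

This quantity starts at −M/2, equals 0 at t = 2^σ, and rises by at most 1 in each step. Consider the first times at which it reaches the levels −M/2 + 8σ³i, for 0 ≤ i ≤ σ⁵/16. Between two successive such times, it rises by at least 6σ³.

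The interval between these times is a disjoint union of at most 2σ dyadic intervals. On one of them, λ rises by at least 3σ², and this one satisfies both inequalities in (II).

We have found σ⁵/16 distinct suitable intervals without looking at the σ-marks. The probability that none is marked is at most e^{−σ³/16}. The sum of 2^{σ²}e^{−σ³/16} over σ converges. So, almost surely, for all large σ the test D_σ accepts every T_Q. In particular it accepts the tables computed with the true keys. This gives natural tests.

*Uniform learners fail.* The function g_n(x) = R(2^n + (x mod 2^n)) lies in C_{cn} for a constant c. Fix a polynomially clocked learner A and an integer e ≥ 1. Consider the first N = n^e guesses of A, given s = cn, on g_n, for large n.

For x < N, put t = 2^n+x. Define a modified oracle O_t as follows: F returns 0 for all key lengths at least n, and (II) uses only intervals with a′ ≤ t. This oracle is determined by the marks, the shorter keys, and the bits of R below t.

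Let z_t be the guess for g_n(x) when A is run from the beginning with O_t. Then z_t is determined by the same information and the coins of A. Hence the number of x < N with z_t = R(t) is binomial with parameters N and 1/2.

The real guess equals z_t unless the real oracle answers some query of this modified run differently. For σ ≤ n the tests are unchanged. The probability that t lies in a σ-marked interval for some σ > n is at most

$$\sum_{\sigma>n}\frac{\sigma+1}{\sigma^2}=O(1/n),$$

since σ ranges over powers of two. Apart from this event, an answer can differ for only two reasons.

First, a query to F may contain a true key of length at least n. This has probability at most 2^{−n}.

Second, a query w to D_σ with σ > n may satisfy the inequalities in (II) for some interval with a > t. The query w is determined without using the bits of R from t on, and $\pi^Q_u(w)$ is a martingale for u ≥ t. By Markov's inequality, each program and interval contribute probability at most 2^{−3σ²}. The total is at most 2^{σ²}·2^{σ+1}·2^{−3σ²} ≤ 2^{−n}.

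There are polynomially many queries, so the real guess differs from z_t with probability O(1/n). If X_n is the fraction of right guesses among the first N, it follows that E|X_n − 1/2| → 0. By Fatou's lemma, for almost every oracle the mean of X_n over the coins tends to 1/2 along a subsequence.

This holds simultaneously for the countably many pairs (A,e). But a learner with frequency (1/2+γ)b out of b would have mean at least 1/2 + γ/2 for some e and all large n. ∎

Relative to this oracle, uniform learners attain uniform density 1−ε by Theorem 7(e), yet cannot exceed frequency 1/2 by a constant on intervals of polynomial length.

## 6 Concluding Remarks

For additive families, a feasible learner exists exactly when membership in the class can be feasibly refuted for random data. Betting then gives no extra power at polynomial rates, and neither does long memory. Any successful gambler can be replaced by one fixed circuit which looks at the recent past and is right almost all of the time. By Theorem 5, this circuit recovers from a change of concept within M steps, without having to detect the change.

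Two questions remain open. In Theorem 8 the degree of the polynomials depends on ε, and we do not know whether a uniform learner can match the polynomial dependence on 1/ε in Theorem 7(d). Also, Theorem 5 sums logarithmically many windows. A version using only constantly many would extend the characterization to models, such as automata, in which sizes multiply under addition.
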